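# Power-Law Allocation and Post-Trial Inference under Sequential Thompson Sampling in SMARTs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) can be applied in a sequential multiple assignment randomized trial (SMART) either once per subject, to whole regimes, or separately at each stage. We show that these designs differ exponentially in the number of subjects given inferior treatment. For sequential TS based on saturated Q-learning, with any number $K$ of stages and unique optimal treatments, we find the almost sure growth rate of every treatment count. Each inferior treatment that can be followed by another randomization is given to a positive power of the number $N$ of subjects. The exponents obey an explicit recursion, do not depend on the damping constant, and can approach $1-1/K$. Randomizing up front with the same draws, or conditioning each belief on the optimality of the earlier treatments, reduces these counts to order $\log N$. We also find the limit distribution of the sequential allocation, which remains random on the scale $\exp(\sqrt{\log N})$. The stability condition ordinarily used to justify classical inference therefore fails. We prove that unweighted Wald inference is nevertheless valid for every regime value and every contrast of regimes.

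## 1. Introduction

A treatment regime prescribes, at each of several decision points, a treatment based on what is then known about the patient. A sequential multiple assignment randomized trial (SMART) evaluates regimes by randomizing subjects at each of these points (Murphy, 2005; Tsiatis et al., 2020). In a typical two-stage design, subjects are randomized between two initial treatments, classified by response, and randomized again.

Response-adaptive randomization aims to reduce the number of subjects who receive inferior treatment. Versions for SMARTs include those of Cheung, Chakraborty, and Davidson (2015) and Wang, Wu, and Wahed (2022). Norwood, Davidian, and Laber (2024), henceforth NDL, give two schemes based on Thompson sampling (TS; Thompson, 1933). The *up-front* scheme assigns a whole regime at enrollment. The *sequential* scheme randomizes at each stage according to the current belief that each feasible treatment is optimal, and so uses more recent data. NDL assess in-trial outcomes by simulation and base inference on variance-stabilizing weights, following Zhang, Janson, and Murphy (2021). They do not determine how many subjects receive each treatment, which is the quantity on which the theory of an adaptive design ordinarily rests (Hu and Rosenberger, 2006).

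For one stage, the answer is known. An inferior arm receives a constant multiple of $\log N$ of the $N$ subjects (Fan and Glynn, 2022). Han (2026) shows that an arm's count is *stable*, i.e., asymptotically equivalent to a nonrandom sequence, unless the arm is tied for best. Stability yields the usual normal limits (Lai and Wei, 1982), whereas tied arms have a different limit.

For several stages, regret bounds are available when one draw governs a whole episode (Osband, Russo, and Van Roy, 2013; Russo, 2019). Russo et al. (2018, Section 7.5) show by example that redrawing at each step can make the time needed to discover a reward exponential in the number of stages. Greshler et al. (2024) propose stagewise redrawing as a way to sample the optimal branch of a search tree. Chaouki, Read, and Bifet (2024) prove consistency of a related stagewise algorithm and leave its rate open. To our knowledge, the limiting allocation of stagewise TS has not been found, even for two stages.

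In this article, we obtain a strong law and a limit distribution for the allocation, and a central limit theorem for estimated regime values. The results cover the sequential algorithm of NDL with saturated models and no clipping, including its estimated variances and overlapping subjects. Two features of the single-stage theory fail as soon as an inferior treatment is followed by a second randomization: inferior counts become polynomial, and the design becomes unstable without any ties. Classical inference survives, for a reason other than stability.

Section 2 gives the framework. Section 3 presents the allocation results and a modified sequential scheme with logarithmic regret. Section 4 treats inference, and Section 5 specializes the formulas to two stages. Proofs are in Appendices A and B.

## 2. Background and preliminaries

### 2.1 Notation and assumptions

Consider a SMART with $K$ stages whose covariates take finitely many values. We represent it as a finite tree. The root is followed by a random baseline history. At a history $h$, the subject receives a treatment $a$ from the feasible set $\Psi(h)$. We call $e=(h,a)$ an *option* and write $h_e=h$.

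A *terminal* option is followed by an outcome $Y$ with mean $\mu_e$ and variance $v_e$, larger outcomes being better. Any other option is followed by a random history at the next stage. An option after which no choice between treatments can arise is regarded as terminal.

Subjects are independent and identically distributed (i.i.d.), and assignment is by randomization. We may therefore attach independent i.i.d. sequences of outcomes or successor histories to the root and to the options, with the $i$th subject to reach a node receiving the $i$th element of its sequence.

For a node $u'$ at or below $u$, let $p(u'\mid u)>0$ be the product of the transition probabilities on the path between them. Write $p(u')$ when $u$ is the root. A *continuation* $d$ of $u$ selects one option at each history at or below $u$. We identify $d$ with the set of options reachable under it, including $u$ if $u$ is an option. Its value is
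$$Q^d(u)=\sum_{\ell\in d\ \mathrm{terminal}}p(\ell\mid u)\mu_\ell .$$
A regime is a continuation of the root, and its value is denoted $\mathcal V(d)$.

Let $Q(e)=\max_dQ^d(e)$, $V(h)=\max_{e:h_e=h}Q(e)$, and $\Delta_e=V(h_e)-Q(e)$. Option $e$ is *optimal* if $\Delta_e=0$ and *inferior* otherwise. Let $L$ be the set of inferior terminal options, and let $L(e)$ contain those at or below $e$. If $e$ is nonterminal, then $L(e)$ is nonempty under the following assumption, as is seen by considering a deepest history below $e$ that offers a choice.

**(A1)** Each history has exactly one optimal option. At each terminal option, $Y$ has positive variance and a finite fourth moment.

Let $n_u(t)$ be the number of the first $t$ subjects who reach node $u$. The regret is $R_N=\sum_e\Delta_en_e(N)$. Its expectation is the total expected outcome lost by not treating all $N$ subjects optimally.

### 2.2 Subject accrual and progression

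Subjects may be in the trial at the same time. The stage $k$ randomization of subject $t$ uses the complete data of subjects $1,\ldots,m(t,k)$, where $m(t,k)$ is nonrandom and
$$t-1-D\le m(t,k)\le t-1$$
for a fixed $D\ge0$. This covers weekly updating with a given, bounded accrual per week and fixed stage durations. Randomization is uniform during a burn-in, which ends $D$ subjects after every terminal option has been assigned a prespecified positive number of times.

### 2.3 Thompson sampling

Let $n_e$, $\overline Y_e$, and $\widehat p$ be the counts, sample means, and transition frequencies in the available data. Let $Z=(Z_e)$ have independent standard normal coordinates. A *draw* is computed backward through the tree by
$$
\widetilde Q(e)=\xi_e+\begin{cases}\overline Y_e,& e\text{ terminal},\\ \sum_h\widehat p(h\mid e)\widetilde V(h),&\text{otherwise},\end{cases}
\qquad \xi_e=\frac{s_eZ_e}{\sqrt{n_e}}, \tag{1}
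$$
where the sum is over the immediate successors of $e$ and $\widetilde V(h)=\max_{e:h_e=h}\widetilde Q(e)$. We use the following conditions on the scales $s_e\geq 0$.

**(A2)** For terminal $e$, $s_e$ is a function of the data that converges almost surely (a.s.) to a constant $\sigma_e>0$. For nonterminal $e$, $s_e$ may also depend on the draw at later stages. It satisfies $s_e\le B\{1+\max_h|\widetilde V(h)|\}$ for a constant $B$, where the maximum is over all histories of the next stage.

**(A3)** For terminal $e$, $s_e=\sigma_e+O(t^{-\beta})$ a.s. for some $\beta>0$.

Constant positive scales satisfy both conditions. When all terminal options are at stage $K$, the nested confidence distribution of NDL (Section 3.2) with saturated Q-functions is exactly (1), with $s_e$ the pooled residual standard deviation of the stage. Appendix A shows that (A1) implies (A2) and (A3) for their sequential algorithm.

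Let $\Pi$ denote probability over $Z$ given the data. An option *wins* if it maximizes $\widetilde Q$ at its history, with ties broken in a fixed order. The belief in $e$ is $\rho(e)=\Pi(e\text{ wins})$. **Sequential TS** assigns the options at the subject's current history with probabilities
$$r(e)\propto\rho(e)^c,$$
where $c\in(0,1]$ is the damping constant (Thall and Wathen, 2007).

## 3. Allocation of subjects under Thompson sampling

### 3.1 Sequential randomization

Define $\theta_e$ for $e\notin L$ by backward recursion. If $e$ is optimal, put $\theta_e=1$. If $e$ is inferior and nonterminal, put
$$
\theta_e=\frac1{1+\gamma_e},\qquad
\gamma_e=\min_{d}\frac{\{V(h_e)-Q^d(e)\}^2}{\sum_{\ell\in L\cap d}p(\ell\mid e)^2\Delta_\ell^2/\theta(e,\ell)}. \tag{2}
$$
The minimum is over continuations of $e$ that meet $L$, and $\theta(e,\ell)$ is the product of $\theta_f$ over options $f$ strictly between $e$ and $\ell$.

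For any node $u\notin L$, let $\alpha_u$ be the product of $\theta_f$ over the options at or above $u$. For $\ell\in L$, let $\kappa_\ell=c\Delta_\ell^2/(2\sigma_\ell^2)$.

**Theorem 1.** *Assume (A1) and (A2). Under sequential TS, a.s.,*
$$
\frac{\log n_u(N)}{\log N}\to\alpha_u\quad(u\notin L),\qquad
\frac{n_\ell(N)}{\log N}\to\frac{\alpha_{h_\ell}}{\kappa_\ell}\quad(\ell\in L).
$$

The exponents depend only on the transition probabilities and the ratios of the gaps $\Delta_e$. They are unaffected by damping, variance inflation, outcome noise, and overlap.

To see the rationale, take $K=2$ and an inferior initial treatment $e$. At stage 2, the algorithm asks only which treatment is best for subjects who received $e$. It therefore tries a poor second-stage treatment about $\log n_e$ times. This leaves a belief of about $n_e^{-\gamma_e/c}$ that such treatments are good enough to make $e$ the best initial choice. The belief sends new subjects to $e$, but nearly all of them are then steered away from the treatments that caused the doubt. Thus $dn_e/dt$ is about $n_e^{-\gamma_e}$, which gives $n_e=N^{\theta_e+o(1)}$.

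**Corollary 1.** *Assume (A1) and (A2), and suppose that some inferior option is nonterminal. Let $\alpha$ be the largest $\alpha_e$ among such options.*

*(a) Under sequential TS, $R_N=N^{\alpha+o(1)}$ a.s., and $0<\alpha<1-1/K$. Over $K$-stage SMARTs, the supremum of $\alpha$ is $1-1/K$.*

*(b) Suppose that subject $t$ is instead randomized with probabilities proportional to $\max\{r(e),\epsilon_t\}$, for any nonrandom, nonincreasing clipping levels $\epsilon_t\in[0,1]$. Then $\limsup_N\log R_N/\log N>0$ a.s.*

### 3.2 Up-front and conditional randomization

Define the *path belief*
$$\pi(e)=\Pi(\text{every option at or above }e\text{ wins}).$$
We consider two other uses of the draws (1).

**Up-front TS** assigns regime $d$ at enrollment with probability proportional to $\Pi(\text{every option in }d\text{ wins})^c$. NDL base their up-front scheme on inverse probability weighting. We use (1) so that the schemes being compared share one confidence distribution.

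**Conditional TS** randomizes at each stage, with the latest data, using
$$r(e)\propto\pi(e)^c .$$
Equivalently, it uses the belief that $e$ is optimal given that the subject's earlier treatments were optimal.

**Theorem 2.** *Assume (A1), bounded outcomes, and constant scales $s_e=\sigma>0$. Under up-front or conditional TS, every inferior option $e$ satisfies, a.s.,*
$$0<\liminf_N\frac{n_e(N)}{\log N}\le\limsup_N\frac{n_e(N)}{\log N}<\infty .$$

Theorem 1 applies under these same conditions. The power laws are thus caused by multiplying marginal beliefs across stages, and they can be avoided without giving up stagewise updating.

## 4. Post-trial inference

We first describe the variability of the sequential allocation. Regard $\alpha_u$ as a function of $\mu_L=(\mu_\ell)_{\ell\in L}$ near the true value. By (2), it is built from smooth functions and finite minima. It is therefore locally Lipschitz and has a one-sided directional derivative $\dot\alpha_u(\cdot)$ at the true value. Let $\widehat\mu_L(N)$ be the vector of sample means. Let $W=(W_\ell)_{\ell\in L}$ have independent coordinates $W_\ell\sim\mathcal N(0,v_\ell\kappa_\ell/\alpha_{h_\ell})$.

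**Theorem 3.** *Assume (A1)–(A3). Under sequential TS, for every $u\notin L$,*
$$\log n_u(N)=\alpha_u\{\widehat\mu_L(N)\}\log N+o(\sqrt{\log N})\quad a.s., \tag{3}$$
*and, jointly over these nodes,*
$$\frac{\log n_u(N)-\alpha_u\log N}{\sqrt{\log N}}\xrightarrow{D}\dot\alpha_u(W).$$
*The limit is normal if each minimum in (2) is attained by a single continuation. If some inferior option is nonterminal, the limit is nondegenerate for at least one node. When $K=2$, it is nondegenerate for every inferior nonterminal option.*

A count with a nondegenerate limit is not stable, nor even within bounded factors of any nonrandom sequence in probability.

Now let $\psi=\sum_ja_j\mathcal V(d^j)$ be a regime value or a contrast of regimes. For terminal $\ell$, put $w_\ell=\sum_ja_jI(\ell\in d^j)$, and suppose that these numbers are not all zero. Define
$$\psi(h)=\sum_{\ell\text{ terminal, below }h}w_\ell\, p(\ell\mid h)\mu_\ell .$$
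For terminal $u$, let $\tau_u^2=w_u^2v_u$. If $u$ is the root or a nonterminal option, let $\tau_u^2$ be the variance of $\psi(h)$ over the random successor $h$ of $u$.

Let hats denote substitution of the final transition frequencies, sample means, and sample variances. Then $\widehat\psi$ is the ordinary g-computation estimator. Its usual squared standard error is
$$\widehat{\mathrm{se}}^{\,2}=\sum_u\widehat p(u)^2\,\widehat\tau_u^2/n_u(N),$$
where the sum is over the root and all options.

**Theorem 4.** *Assume (A1)–(A3). Under sequential TS,*
$$(\widehat\psi-\psi)/\widehat{\mathrm{se}}\xrightarrow{D}\mathcal N(0,1).$$

No weights, clipping, or recorded randomization probabilities are needed. The reason is that the randomness in the polynomial counts comes from the few outcomes observed in $L$ and from the randomization device. We show that, if these are held fixed and all other data are generated afresh, every count changes by a factor tending to one. Each polynomial count is thus asymptotically independent of the data that it counts.

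## 5. Two-stage examples

Let $K=2$, and let $e$ be an inferior initial treatment followed by rerandomization. For $\ell\in L(e)$, put $x_\ell=p(\ell\mid e)\Delta_\ell$. For a continuation $d$, put $A_d=\Delta_e+\sum_{L\cap d}x_\ell$ and $S_d=\sum_{L\cap d}x_\ell^2$. Then
$$\alpha_e=\max_d\frac{S_d}{S_d+A_d^2}.$$
If the maximizer $d$ is unique, differentiation gives the variance of the limit in Theorem 3 as
$$2c\,\alpha_e(1-\alpha_e)^2\sum_{\ell\in L\cap d}\frac{v_\ell}{\sigma_\ell^2}\Big(\frac{x_\ell}{A_d}-\frac{x_\ell^2}{S_d}\Big)^2 .$$

If only nonresponders are rerandomized, between two treatments, then $\alpha_e=x^2/\{x^2+(\Delta_e+x)^2\}$. This is $0.20$ when $\Delta_e=x$ and $0.41$ when $\Delta_e=x/5$. Making the inferior second-stage treatment worse increases the exponent for the inferior first-stage treatment.

The regime values in the cancer pain scenario of NDL correspond to $\Delta_e=2.001$ and $x=(0.126,0.249)$. A saturated model with these values has $\alpha_e$ of about $0.014$. Scenarios with so dominant a first-stage effect cannot be expected to reveal the power law.

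## 6. Discussion

Up-front and sequential randomization are interchangeable with fixed probabilities, but under TS they give logarithmic and polynomial regret, respectively. Conditional TS retains the timing of the sequential scheme and the regret order of the up-front scheme.

The results concern a fixed data-generating law and a fixed burn-in. Convergence is on the scale of $\log N$ and may be slow, and a long burn-in postpones the power-law phase. Ties between optimal options are excluded. So are Q-function models that share parameters across histories, for which the subtrees interact and (2) need not apply. The exponents in these settings remain open.

## Appendix A: Theory on Allocation

***Overview***

Unless stated otherwise, assertions hold a.s. for all large $t$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the sample path. Write $\|Z\|=\max_e|Z_e|$. The counts used in a randomization differ from the current counts by at most $D$.

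We use Lévy's extension of the Borel–Cantelli lemma in the following form (Hall and Heyde, 1980, Corollary 2.3 and Theorem 2.18). Let adapted indicators have conditional probabilities $r_j$ and partial sums $n_j$, and put $S_j=\sum_{i\le j}r_i$. Then, a.s.,
$$n_j\text{ is bounded if }S_j\text{ is bounded, and }n_j=S_j+o(S_j^{2/3})\text{ otherwise.} \tag{A.1}$$

**Lemma A.1.** *In this setting, let $g(x)=\kappa x$ or $g(x)=\kappa\log x$, with $\kappa>0$. The following hold a.s. on the event $n_j\to\infty$.*

*(a) If $r_j\ge\exp[-\{1+o(1)\}g(n_{j-1})]$, then $\liminf\{g(n_j)+\log n_j\}/\log j\ge1$.*

*(b) If $r_j\le\exp[-\{1+o(1)\}g(n_{j-1})]+O(j^{-2})$, then $\limsup\{g(n_j)+\log n_j\}/\log j\le1$.*

*Proof.* By (A.1), we may replace $n_j$ by $S_j$. The rest of the argument is pathwise, so $\kappa$ may be random. For $\varepsilon\in(0,1)$, let $F_\pm(x)=\int_1^x e^{(1\pm\varepsilon)g(y)}dy$.

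In (a), $F_+(S_j)-F_+(S_{j-1})\ge1$ eventually, so $F_+(S_j)\ge j-O(1)$.

In (b), let $S'_j=\sum_{i\le j}(r_i-Ci^{-2})^+$, so that $0\le S_j-S'_j=O(1)$. Eventually,
$$F_-(S'_j)-F_-(S'_{j-1})\le e^{(1-\varepsilon)\{g(S_{j-1}+1)-g(S_{j-1})\}}=O(1),$$
so $F_-(S'_j)=O(j)$.

In both cases, use $\log F_\pm(x)\sim(1\pm\varepsilon)g(x)+\log x$ and let $\varepsilon\to0$. ∎

***Consistency***

Whether or not the counts diverge, each $\overline Y_\ell$ converges and each $\widehat p$ converges to a positive limit. Backward induction in (1) and (A2) gives
$$|\xi_f|\le C|Z_f|(1+\|Z\|)^K/\sqrt{n_f} \tag{A.2}$$
and
$$\widetilde Q(e)=\max_d\Big\{\sum_{\ell\in d\ \mathrm{terminal}}\widehat p(\ell\mid e)\overline Y_\ell+\sum_{f\in d}\widehat p(f\mid e)\xi_f\Big\}. \tag{A.3}$$

**Lemma A.2.** *Under each of the three schemes, $\liminf n_u(t)/\log t>0$ for every node $u$. Moreover, $\widehat p\to p$, $\overline Y_\ell\to\mu_\ell$, and $\rho(e)\to0$ for inferior $e$.*

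*Proof.* Fix a terminal $\ell$ with count $n$. Consider draws with $Z_\ell\in[M\sqrt n,M\sqrt n+1]$ and $|Z_f|\le(M\sqrt n+2)^{-K}$ for $f\ne\ell$. Then $\xi_\ell\ge s_\ell M$. By (A.2), the other $\xi_f$ are bounded independently of $M$. By (A.3), for a large enough $M$ not depending on $t$, every option at or above $\ell$ wins. Hence $\pi(\ell)\ge e^{-Cn}$.

Every option $f$ at or above $\ell$ has $\rho(f)\ge\pi(f)\ge\pi(\ell)$. Under each scheme, subject $t$ therefore reaches $\ell$ with conditional probability at least $e^{-Cn_\ell(t-1)}$. By (A.1), $n_\ell\to\infty$, and Lemma A.1(a) gives the first claim.

The estimators are then consistent by the strong law. Thus $\widetilde Q\to Q$ for each fixed $Z$, and dominated convergence gives the last claim. ∎

***Proof of Theorem 1***

A history's count is asymptotically a positive multiple of its parent's count. It therefore suffices to show, for each option $e$ with $h=h_e$, that
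$$\kappa_en_e\sim\log n_h\quad(e\in L),\qquad \log n_e\sim\theta_e\log n_h\quad(e\notin L). \tag{A.4}$$

By Lemma A.2 and (A.1), the optimal option at any history receives a fraction tending to one of the subjects who arrive there. This proves (A.4) for optimal $e$. It also shows that $n_f\asymp n_h$ for every $f$ in the optimal continuation of $h$.

Let $e$ be inferior, and assume (A.4) for all options strictly below it. Put $(\lambda,\Gamma)=(n_e,\kappa_e)$ if $e\in L$, and $(\lambda,\Gamma)=(\log n_e,\gamma_e)$ otherwise. In the latter case, the induction hypothesis gives $n_\ell\sim\theta(e,\ell)\lambda/\kappa_\ell$ for $\ell\in L(e)$. It also gives $n_f\ge n_e^\beta$, for some $\beta>0$, for every other option $f$ at or below $e$.

For a continuation $d$ of $e$, let
$$b_d=V(h)-Q^d(e)>0,\qquad G_d=\sum_{\ell\in L\cap d}\widehat p(\ell\mid e)\xi_\ell .$$
Under $\Pi$, $G_d$ is a centered normal variable, or is zero. In both cases, the definitions of $\kappa_\ell$ and $\gamma_e$ give
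$$\min_d\frac{b_d^2}{2\operatorname{var}(G_d)}\sim\frac{\Gamma\lambda}{c}. \tag{A.5}$$

*Upper bound.* Let $x=\log n_h$ if $e\in L$, and let $x=\log n_e$ otherwise. On $\|Z\|\le x$, (A.2) shows that $\xi_f=o(1)$ uniformly for $f$ in the optimal continuation of $h$, and for $f\notin L$ at or below $e$. By (A.3), $e$ can then win only if $G_d\ge b_d-o(1)$ for some $d$. Hence
$$\rho(e)^c\le e^{-\{1+o(1)\}\Gamma\lambda}+Ce^{-cx^2/2}. \tag{A.6}$$
The last term is $O(n_h^{-2})$ if $e\in L$. Otherwise it is absorbed by the first term.

*Lower bound.* Fix $\varepsilon>0$, and choose $d$ attaining the limit in (A.5). Let $(z_\ell)_{\ell\in L\cap d}$ be the vector of least Euclidean norm at which the linear form $G_d$ equals $(1+\varepsilon)b_d$. Its coordinates are nonnegative, and
$$\tfrac12\sum_\ell z_\ell^2\sim(1+\varepsilon)^2\Gamma\lambda/c.$$
Consider draws with $Z_\ell\in[z_\ell,z_\ell+1]$ for $\ell\in L\cap d$ and $|Z_f|\le\lambda^{-K}$ for all other $f$. Here $\|Z\|=O(\sqrt\lambda)$, so (A.2) makes all these other $\xi_f$ tend to zero.

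Thus $\widetilde Q(e)\ge V(h)+\varepsilon b_d-o(1)$, while every competing option has $\widetilde Q\le V(h)+o(1)$. So $e$ wins. These draws have probability $\exp\{-\sum z_\ell^2/2-O(\sqrt\lambda)\}$. Letting $\varepsilon\to0$ gives
$$\rho(e)^c\ge e^{-\{1+o(1)\}\Gamma\lambda}. \tag{A.7}$$

Because $c\le1$, we have $\rho(e)^c/|\Psi(h)|\le r(e)\le\rho(e)^c$. Apply Lemma A.1 to the successive subjects who reach $h$, using (A.6) and (A.7). This proves (A.4) and completes the induction. ∎

The last term in (A.6) is now negligible in both cases. With the convention $\alpha_\ell=0$ for $\ell\in L$, we obtain, for every option,
$$r(e)\asymp\rho(e)^c=t^{\alpha_e-\alpha_{h_e}+o(1)}. \tag{A.8}$$

***Verifying the assumptions for pooled scales***

A residual standard deviation is at most the largest absolute pseudo outcome. This gives the nonterminal part of (A2).

The pooled terminal variance is a count-weighted average of the within-option sample variances. Options with bounded counts have vanishing weight, so this average is eventually bounded away from zero and infinity. The proof of Lemma A.2 uses no more than this.

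It follows that $n_\ell(t)/t\to p(\ell)$ for terminal $\ell$ in the optimal regime $d^*$, and that the other terminal fractions vanish. The pooled variance thus converges to $\sum_{\ell\in d^*\,\mathrm{terminal}}p(\ell)v_\ell$, which proves (A2).

By Theorem 1, the fraction of subjects who leave $d^*$ is $O(t^{-\beta})$ for some $\beta>0$. The law of the iterated logarithm (LIL), applied to the transition indicators, $Y$, and $Y^2$, now gives (A3).

***Proof of Corollary 1***

(a) The rate of $R_N$ follows from Theorem 1, and $\alpha>0$ because each $\gamma_e$ is finite.

For an inferior option $f$, put $I_f=\alpha_{h_f}-\alpha_f$, which equals $\alpha_f\gamma_f$ if $f$ is nonterminal. Let $Q_y$ be the Q-function after $y_\ell\ge0$ is added to $\mu_\ell$ for each $\ell\in L$. The Cauchy–Schwarz inequality and (2) give
$$I_f=\min\Big\{\sum_{\ell\in L}\alpha_{h_\ell}y_\ell^2/\Delta_\ell^2:\ Q_y(f)\ge V(h_f)\Big\}.$$

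Let $y$ be a minimizer for an inferior nonterminal $e$. Because $Q_y(e)>Q(e)$, some option $f$ at a successor of $e$ satisfies $Q_y(f)>V(h_f)\ge Q(f)$. Repeating this step produces a path from $e$ to a member of $L$.

For each inferior $f\ne e$ on the path, a smaller multiple of $y$ is feasible, so $I_f<I_e$. The values $I_f$ on the path telescope to $\alpha_{h_e}$, and there are between two and $K$ of them. Hence $I_e>\alpha_{h_e}/K$, and $\alpha_e\le\theta_e<1-1/K$.

For sharpness, take a design without covariates in which each stage offers one optimal terminal option and one inferior option. The inferior option at stage $k$ has gap $\Delta_k$ and leads to stage $k+1$ when $k<K$. With $H_k=\sum_{j\ge k}\Delta_j$, induction in (2) gives $\theta_k=\sum_{j>k}H_j^2/\sum_{j\ge k}H_j^2$. As $\Delta_1,\ldots,\Delta_{K-1}\to0$ with $\Delta_K$ fixed, $\theta_1\to1-1/K$.

(b) The clipped probabilities lie between $\max\{r(e),\epsilon_t\}/|\Psi(h_e)|$ and $r(e)+\epsilon_t$, so Lemma A.2 still holds. Choose an inferior nonterminal $e$ with no inferior option above it.

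Work on the event $R_N=N^{o(1)}$. There $n_{h_e}(t)\asymp t$ and $n_e(t)=t^{o(1)}$. Monotonicity of $\epsilon_t$ and (A.1) imply $\epsilon_t\le t^{-1+o(1)}$.

If subject $t$ is the $j$th to reach a history below $e$, then $j\le t^{o(1)}$, so $\epsilon_t\le j^{-2}$ eventually. Lemma A.1(b) allows such a term. The proof of Theorem 1 therefore gives (A.4) strictly below $e$, and (A.7) at $e$. Lemma A.1(a) yields $n_e(N)\ge N^{\theta_e-o(1)}$, a contradiction. The event has probability zero. ∎

***Proof of Theorem 2***

Write $\Pi_m$ and $\pi_m$ for quantities based on the first $m$ subjects. Choose a constant $b$ such that $\Pi(\|Z\|>b\sqrt{\log t})\le t^{-3/c}$ for large $t$.

We first remove the effect of overlap. Under $\Pi_m$, the vector $\widetilde Q$ has density $\prod_f(\sqrt{n_f}/\sigma)\phi(z_f)$, where $\phi$ is the standard normal density and $z_f$ is the value of $Z_f$ recovered from (1). On $\|z\|\le b\sqrt{\log t}$, Lemma A.2 shows that $z_f=O(\sqrt{n_f})$ and that $\widetilde Q$ is bounded.

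Hold such a value of $\widetilde Q$ fixed, and add or remove at most $D$ subjects. This changes $n_f$ by $O(1)$ and the centering term in (1) by $O(1/n_f)$. It therefore changes $z_f$ by $O(n_f^{-1/2})$ and $z_f^2$ by $O(1)$. Hence, for $m,m'\in[t-1-D,t-1]$,
$$\pi_m(f)\le C\pi_{m'}(f)+t^{-3/c}. \tag{A.9}$$

Put $\pi=\pi_{t-1}$ and $\delta=t^{-2/c}$. Let $P_t(f)$ be the probability that subject $t$ receives $f$, given the data of all earlier subjects. We claim that
$$P_t(f)\asymp\pi(f)^c\ \text{ if }\pi(f)\ge\delta,\qquad P_t(f)=O(t^{-2})\ \text{ otherwise}. \tag{A.10}$$

For up-front TS, $P_t(f)\asymp\pi_{m(t,1)}(f)^c$ because there are finitely many regimes, and (A.9) gives the claim.

For conditional TS, the path beliefs at a history sum to that of the preceding option $f^-$, taken to be one at stage 1. Thus $r(f)\asymp\{\pi_m(f)/\pi_m(f^-)\}^c$. By (A.9), the product along the path telescopes up to constants as long as $\pi\ge\delta$. If some option on the path has $\pi<\delta$, stop the product at the first such option. This proves (A.10).

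We now separate out poorly sampled options, as Agrawal and Goyal (2012) do for one stage. Let $U_t=\{f:n_f(t-1)\le M\log t\}$. By Lemma A.2, subjects follow the optimal regime with probability tending to one, so that regime eventually avoids $U_t$.

On $\|Z\|\le b\sqrt{\log t}$, we have $|\xi_f|\le\sigma b/\sqrt M$ outside $U_t$. By (A.3) and consistency, for a large nonrandom $M$, the drawn value of the optimal regime then exceeds that of every other regime avoiding $U_t$. The regime formed by the winning options maximizes the drawn value, so it is either optimal or meets $U_t$.

For inferior $e$, it follows that $\pi(e)\le\sum_{f\in U_t}\pi(f)+\delta$. By (A.10),
$$P_t(e)\le C\sum_fI(f\in U_t)P_t(f)+O(t^{-2}).$$
At most $M\log N+1$ subjects $t\le N$ receive $f$ while $f\in U_t$. By (A.1), $\sum_{t\le N}I(f\in U_t)P_t(f)=O(\log N)$. A second use of (A.1) gives $n_e(N)=O(\log N)$. Lemma A.2 gives the lower bound. ∎

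## Appendix B: Theory on Fluctuations and Inference

***Overview***

We consider sequential TS under (A1)–(A3). The small constant $\beta>0$ may change from line to line. For sequences tending to infinity, $x\approx y$ means that $x-y=O(y^{1-\beta})$ for some $\beta>0$.

Let $J_u(n)$ be the position of the $n$th subject to reach $u$ among the subjects who reach the parent of $u$. Han (2026) uses such inverse counts in the single-stage problem. Let $\overline Y_\ell(i)$ be the mean of the first $i$ outcomes at $\ell$.

***Approximating the beliefs***

For an option $e$ and a vector of counts $\nu=(\nu_\ell)_{\ell\in L(e)}$, define
$$X_e^d=Q^d(e)+\sum_{\ell\in L\cap d}p(\ell\mid e)\Big\{\overline Y_\ell(\nu_\ell)-\mu_\ell+\frac{\sigma_\ell Z_\ell}{\sqrt{\nu_\ell}}\Big\},\qquad X_e=\max_dX_e^d .$$
For inferior $e$, let $\omega_e(\nu)=\Pi\{X_e\ge V(h_e)\}^c$. As a function of $\nu$, this depends on the data only through the outcome sequences in $L$. When all $\nu_\ell\asymp\log t$, the normal tail expansion gives
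$$-\log\omega_e(\nu)=\frac c2\min_d\frac{\{V(h_e)-E_\Pi X_e^d\}^2}{\sum_{\ell\in L\cap d}p(\ell\mid e)^2\sigma_\ell^2/\nu_\ell}+O(\log\log t). \tag{B.1}$$

**Lemma B.1.** *Let $e$ be inferior, and let $\nu$ contain the counts used to randomize subject $t$. Then $\rho(e)^c=\omega_e(\nu)\{1+O(t^{-\beta})\}$.*

*Proof.* Write $h=h_e$ and $V=V(h)$. By Theorem 1, every count outside $L$ exceeds $t^\beta$. Combine the LIL and assumption (A3) with (A.2) and (A.3). On $\|Z\|\le\log t$, they give $|\widetilde Q(f)-X_f|\le\delta$ for all options $f$ at $h$, where $\delta=O(t^{-\beta})$. By (A.8), the probability of $\|Z\|>\log t$ is $O(t^{-1})\rho(e)$.

The optimal option $f$ at $h$ has $X_f\ge V$, since its optimal continuation avoids $L$. Every other continuation of $h$ gives a variable with limiting mean below $V$ and variance $O(1/\log t)$. Hence the event that $X_f\le V$ for all $f\ne e$ at $h$ has probability $1-O(t^{-\beta})$. This event is independent of $X_e$.

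Up to factors $1+O(t^{-\beta})$, $\rho(e)$ therefore lies between $\Pi(X_e>V+2\delta)$ and $\Pi(X_e\ge V-2\delta)$. Each nonconstant $X_e^d$ has variance of order $1/\log t$, so the bound on the normal hazard function gives
$$\Pi(|X_e^d-V|\le2\delta)=O(\delta\log t)\,\Pi(X_e^d\ge V).$$
The constant $X_e^d$ are below $V-2\delta$. Summing over $d$ proves the lemma. ∎

***Exponential clocks***

We realize the randomization by a version of Rubin's construction (Davis, 1990). Give each option $e$ independent standard exponential budgets $E_{e,0},E_{e,1},\ldots$, and give each history a local clock.

When a subject arrives at $h$, the clock at $h$ runs, and each option $e$ there spends its current budget at rate $\rho(e)^c$. During the burn-in, all rates are one. The clock stops as soon as a budget is exhausted. The subject receives that option, which moves on to its next budget. The other options retain what remains of theirs. By lack of memory, this gives the required assignment probabilities.

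For inferior $e$, let $\nu(m)$ contain the counts of $L(e)$ among the first $m$ subjects given $e$. If $e\in L$, then $\nu(m)=m$. By (B.1) and Theorem 1,
$$\omega_e\{\nu(m)\}=e^{-\{\kappa_e+o(1)\}m}\quad(e\in L),\qquad \omega_e\{\nu(m)\}=m^{-\gamma_e+o(1)}\quad(e\notin L). \tag{B.2}$$
We also use $|\log E_{e,m}|=O(\log m)$ and $E_{e,m}=O(\log m)$, which follow from the Borel–Cantelli lemma.

**Lemma B.2.** *For inferior $e$, omitting finitely many initial terms,*
$$J_e(n)\approx\sum_{m<n}E_{e,m}/\omega_e\{\nu(m)\}. \tag{B.3}$$

*Proof.* By Theorem 1, the optimal option at $h_e$ receives $j-O(j^{1-\beta})$ of the first $j$ arrivals. By the LIL, the total budget it has spent is $\approx j$. By (A.8), its rate at arrival $j$ is $1-O(j^{-\beta})$. That arrival therefore takes $O(\log j)$ local time, and the total local time after $j$ arrivals is $\approx j$.

It follows that $J_e(n)\approx\sum_{m<n}T_m$, where $T_m$ is the local time taken to spend $E_{e,m}$. During this time, the data in use contain between $m-D$ and $m$ subjects given $e$.

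Suppose that $e\in L$. The subjects arriving during $T_m$ have $\log t\asymp m$. All but at most $D$ of them use exactly $m$ outcomes from $e$. The exceptions take $O(m)$ local time, at rates $\omega_e(m)e^{o(m)}$. By Lemma B.1,
$$T_m=\{1+O(e^{-\beta m})\}E_{e,m}/\omega_e(m)+O(e^{o(m)}).$$
The sum in (B.3) is $e^{\{\kappa_e+o(1)\}n}$, so (B.3) follows.

Suppose that $e\notin L$. For all but $O(\log n)$ indices $m<n$, we have $\nu(m-D)=\nu(m)$. For these indices, Lemma B.1 gives
$$T_m=\{1+O(m^{-\beta})\}E_{e,m}/\omega_e\{\nu(m)\}.$$
Each exceptional term is at most $n^{\gamma_e+o(1)}$, whereas the sum in (B.3) is $n^{1+\gamma_e+o(1)}$. Again (B.3) follows. ∎

***Proof of Theorem 3***

We need the local regularity property
$$\max_{|i'-i|\le i^{3/4}}|\overline Y_\ell(i')-\overline Y_\ell(i)|=o(i^{-1/2})\quad\text{a.s.} \tag{B.4}$$
To prove it, divide $[1,2^{k+2}]$ into $O(2^{k/4})$ blocks of length about $2^{3k/4}$. By Doob's inequality with fourth moments, the probability that the centered partial sums oscillate by more than $\varepsilon2^{k/2}$ within some block is $O(2^{-k/4})$. The Borel–Cantelli lemma and the LIL give (B.4).

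In this proof, a hat denotes evaluation at the current sample means in $L$. We show by backward induction that, with $h=h_e$,
$$\widehat\kappa_en_e=\log n_h+o(\sqrt{\log t})\quad(e\in L),\qquad \log n_e=\widehat\theta_e\log n_h+o(\sqrt{\log t})\quad(e\notin L). \tag{B.5}$$
For optimal $e$, this follows from $n_e/n_h\to1$.

For $e\in L$, let $\widehat\kappa(m)$ be $\kappa_e$ evaluated at $\overline Y_e(m)$. Equations (B.1) and (B.3) give
$$\log J_e(n)=\max_{m<n}m\widehat\kappa(m)+O(\log n).$$
By the LIL, the maximum is attained within $n^{2/3}$ of $n$. By (B.4), it equals $n\widehat\kappa(n)+o(\sqrt n)$. Since $J_e(n_e)\le n_h<J_e(n_e+1)$, (B.5) follows.

For inferior nonterminal $e$, let $\widehat\gamma(m)$ be $\gamma_e$ evaluated at the means $\overline Y_\ell\{\nu_\ell(m)\}$. Apply the induction hypothesis at the $m$th subject given $e$. It gives
$$\widehat\kappa_\ell\,\nu_\ell(m)=\widehat\theta(e,\ell)\log m+o(\sqrt{\log m}).$$
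Substitution in (B.1) yields
$$-\log\omega_e\{\nu(m)\}=\widehat\gamma(m)\log m+o(\sqrt{\log m}).$$
By the LIL, removing the hats from these two displays costs $O\{(\log m)^{0.6}\}$.

Consequently, the terms of (B.3) with $\log m<\log n-(\log n)^{2/3}$ form a vanishing fraction of the sum. For the remaining terms, $\nu_\ell(n)-\nu_\ell(m)=O\{(\log n)^{2/3}\}$. Then (B.4) and Lipschitz continuity give $\widehat\gamma(m)=\widehat\gamma(n)+o\{(\log n)^{-1/2}\}$ uniformly. By the strong law for the budgets,
$$\log J_e(n)=\{1+\widehat\gamma(n)\}\log n+o(\sqrt{\log n}).$$
Inverting as before proves (B.5). Composing (B.5) along the path to $u$ proves (3).

We next use Anscombe's (1952) theorem. If a random index divided by a nonrandom divergent index tends to one in probability, then the standardized i.i.d. sums at the two indices differ by $o_P(1)$. Together with Theorem 1 and independence of the outcome sequences, this gives
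$$\sqrt{\log N}\{\widehat\mu_L(N)-\mu_L\}\xrightarrow{D}W.$$
A locally Lipschitz, directionally differentiable function satisfies $\alpha_u(\mu_L+y)=\alpha_u+\dot\alpha_u(y)+o(|y|)$. The stated limit therefore follows from (3). The derivative is linear when the minimizers in (2) are unique.

For nondegeneracy, choose an inferior nonterminal $e$ with no other such option below it. Multiply all gaps in $L(e)$ by $1+y$. With $x_\ell=p(\ell\mid e)\Delta_\ell$, each ratio in (2) becomes
$$\Big\{\frac{\Delta_e}{1+y}+\sum_{L\cap d}x_\ell\Big\}^2\Big/\sum_{L\cap d}x_\ell^2,$$
which has a strictly negative derivative at $y=0$. Thus $\dot\theta_e$ is a continuous, nonconstant function. Since $W$ has full support, $\dot\theta_e(W)$ is nondegenerate.

Finally, $\dot\alpha_e-\theta_e\dot\alpha_{h_e}=\alpha_{h_e}\dot\theta_e$, so at least one of $\dot\alpha_e(W)$ and $\dot\alpha_{h_e}(W)$ is nondegenerate. When $K=2$, the latter is zero. ∎

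***Coupling two trials***

Construct a second trial, marked by primes, with the same budgets and the same outcome sequences in $L$. For the root and every other option, use independent copies of the data sequences. Each trial has the original law, so all preceding results apply to both.

**Lemma B.3.** *For every node $u$, $n'_u(N)/n_u(N)\to1$ a.s.*

*Proof.* We show by backward induction that

- for $u\in L$, $J'_u(n)\approx J_u(n)$;
- for every other nonroot node $u$, $n'\approx n$ implies $J'_u(n')\approx J_u(n)$.

If $u$ is a history or an optimal option, both inverse counts are $\approx$ the same constant multiple of $n$, by the LIL or Theorem 1. If $u\in L$, the terms in (B.3) are identical in the two trials.

Let $u$ be inferior and nonterminal, and fix $\ell\in L(u)$. Compose the induction hypotheses along the path from $\ell$ up to $u$. Among subjects given $u$, the positions of the $i$th subject given $\ell$ in the two trials are then $\approx$ each other.

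The counts $\nu_\ell(m)$ and $\nu'_\ell(m)$ can differ only when $m$ lies between such a pair of positions. Only $O(\log n)$ of these intervals meet $[1,n]$, and each has length $O(n^{1-\beta})$. Hence $\nu(m)=\nu'(m)$ for all but $O(n^{1-\beta}\log n)$ indices $m\le n$.

Where the counts agree, so do the terms of (B.3). Every term is at most $n^{\gamma_u+o(1)}$, and the sums are $n^{1+\gamma_u+o(1)}$. Changing the upper limit from $n$ to $n'\approx n$ affects only $O(n^{1-\beta})$ further terms. This completes the induction.

Composing up to the root shows that the indices of the $n$th subject to reach $u$ in the two trials are $\approx$ each other. Thus
$$n_u(N-N^{1-\beta})\le n'_u(N)\le n_u(N+N^{1-\beta}).$$
For $u\notin L$, (A.8) shows that subject $t$ reaches $u$ with conditional probability $t^{\alpha_u-1+o(1)}$. By (A.1), the two bounds differ by at most
$$N^{\alpha_u-\beta+o(1)}+N^{2\alpha_u/3+o(1)}=o\{n_u(N)\}.$$
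For $u\in L$, the conclusion follows from Theorem 1. ∎

***Proof of Theorem 4***

For terminal $u$, let $\eta_u=w_u(\overline Y_u-\mu_u)$. For the root and nonterminal options, let $\eta_u=\sum_h\{\widehat p(h\mid u)-p(h\mid u)\}\psi(h)$, summing over immediate successors. Backward substitution gives the exact identity
$$\widehat\psi-\psi=\sum_u\widehat p(u)\eta_u .$$
Each $\eta_u$ is the mean of the first $n_u$ terms of a centered i.i.d. sequence with variance $\tau_u^2$. It vanishes if $\tau_u=0$. If $\tau_u>0$, let $\zeta_u(n)$ be the standardized sum of the first $n$ terms.

Let $\mathcal G$ be generated by all random inputs of the second trial. The counts $n'_u$ are $\mathcal G$-measurable. The first trial's sequences outside $L$ are independent of $\mathcal G$ and of each other. Apply Anscombe's theorem conditionally on $\mathcal G$, using Lemma B.3. For $u\notin L$, this gives
$$\zeta_u(n_u)=\zeta_u(n'_u)+o_P(1). \tag{B.6}$$
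Given $\mathcal G$, the variables $\zeta_u(n'_u)$, $u\notin L$, converge jointly to independent standard normal variables.

Next, $\widehat{\mathrm{se}}^{\,2}\sim\sum_up(u)^2\tau_u^2/n_u$. For terms with $\tau_u>0$, this follows from consistency. If $\tau_u=0$, then either $\widehat\tau_u=0$ identically or some terminal $\ell$ below $u$ has $w_\ell\ne0$. In the latter case, $\tau_\ell>0$ and $n_\ell\le n_u$, so the term for $u$ is negligible relative to the term for $\ell$.

It follows that
$$(\widehat\psi-\psi)/\widehat{\mathrm{se}}=\sum_{u:\tau_u>0}\{q_u+o(1)\}\zeta_u(n_u),$$
where $(q_u)$ is the unit vector proportional to $(p(u)\tau_u/\sqrt{n_u})$.

Suppose that $w_\ell\ne0$ for some $\ell\in L$. By Theorem 1, $(q_u)$ converges to a constant unit vector supported on $L$. By Anscombe's theorem, the corresponding $\zeta_\ell(n_\ell)$ converge to independent standard normal variables. The other terms vanish by (B.6), and the result follows.

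Otherwise, only nodes outside $L$ occur in the sum. By Lemma B.3 and (B.6), we may replace $n_u$ by $n'_u$ in both $q_u$ and $\zeta_u$, with error $o_P(1)$. Given $\mathcal G$, the resulting sum has nonrandom coefficients of unit norm, applied to a vector that converges to a standard normal vector. Its conditional distribution therefore converges to $\mathcal N(0,1)$. Dominated convergence removes the conditioning. ∎
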